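\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{On the Independence Phenomenon for Block--Maxima of Heavy--Tailed Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a Fr\'echet limit for the maximum of a stationary time series forces the maxima over disjoint blocks to be asymptotically independent. We prove that it does for every series which is a non--decreasing function of independent innovations. No mixing or covariance condition is needed. The proof rests on a monotone coupling for nearly uncorrelated increasing events. For associated series, moreover, a second--order condition on the law of the maximum gives the max--spectrum estimator of the tail exponent the rate of independent data, up to a logarithm.

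Both conclusions fail for general series. We construct an ergodic series of extremal index one whose block--maxima stay dependent on all scales, which settles a question of Stoev and Michailidis. We also show that, over absolutely regular series with exactly Fr\'echet maxima, no estimator of the tail exponent converges faster than $1/\ln n$.
\end{abstract}

\section{Introduction}

Inference on heavy tails from block--maxima rests on two approximations. The maximum over a long block is taken to be Fr\'echet, and the maxima over different blocks are taken to be independent. Formally, let $X=\{X(k)\}_{k\in\Z}$ be strictly stationary, and put
$$
M_n:=\max_{1\le k\le n}X(k),\qquad X_m(k):=\max_{1\le i\le m}X(m(k-1)+i).
$$
The first approximation is that, for some tail exponent $\alpha>0$ and some $c_X>0$,
\begin{equation}\label{e:one}
\P\{M_n\le n^{1/\alpha}x\}\longrightarrow \exp\{-c_Xx^{-\alpha}\},\quad x>0,\quad\mbox{as }n\to\infty.
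\end{equation}
This holds when $X$ has Pareto--type tails, $\P\{X(1)>x\}\sim\sigma_0^\alpha x^{-\alpha}$, and a positive extremal index. The second is that, in the sense of finite--dimensional distributions,
\begin{equation}\label{e:joint}
\{m^{-1/\alpha}X_m(k)\}_{k}\dto\{Z(k)\}_k,\quad\mbox{as }m\to\infty,\quad\mbox{with i.i.d.\ $\alpha$--Fr\'echet }Z(k).
\end{equation}

The usual route to \eqref{e:joint} is to assume some form of asymptotic independence at the outset. Examples are the multi--level conditions $D_r$ of Leadbetter, Lindgren and Rootz\'en (1983, Ch.~5) and the condition $\mathcal A(a_n)$ of Davis and Hsing (1995). For associated series one assumes decay of covariances (Balan and Louhichi, 2009). The limit theory of block--maxima estimators requires, in addition, a rate of mixing (B\"ucher and Segers, 2018a,b; Carl, Padoan and Rizzelli, 2025). In the converse direction, \eqref{e:one} is known to force a factorization for \emph{adjacent} blocks at a \emph{common} level; see Theorem 2.3 in Doukhan, Jakubowski and Lang (2015).

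Stoev and Michailidis (2010), henceforth SM, noticed that \eqref{e:joint} seems to hold whenever \eqref{e:one} does, and called this the \emph{independence phenomenon}. They verified it for linear processes and for series whose block--maxima have a max--stable limit. They left open whether any ergodic series with positive extremal index has asymptotically dependent block--maxima. The question matters for their max--spectrum estimator of $\alpha$, whose confidence intervals are computed as if the data were independent, and whose asymptotic normality they proved for $m$--dependent series.

Our aim is to find out when the law of the maximum alone carries this information. We obtain the following results.

\begin{enumerate}
\item If $X$ is a non--decreasing function of independent innovations, then \eqref{e:one} implies \eqref{e:joint} (Theorem \ref{t:indep}). This is our main result. It holds in every domain of attraction and for arbitrarily long memory.
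\item If $X$ is associated, a second--order form of \eqref{e:one} gives the max--spectrum estimator the polynomial rate of independent data, up to a logarithm. For non--decreasing functions of i.i.d.\ innovations, a locality condition with no rate also gives the normal limit of independent data (Theorem \ref{t:clt}).
\item In general \eqref{e:one} does not imply \eqref{e:joint}, even for an ergodic series whose exceedances of any $N$ levels are exactly those of an i.i.d.\ sequence (Theorem \ref{t:counter}).
\item Over absolutely regular series for which \eqref{e:one} is an identity for every $n$, the best rate for estimating $\alpha$ is $1/\ln n$ (Theorem \ref{t:log}).
\end{enumerate}

The difficulty in the first result is to compare two blocks at \emph{different} levels. The third result shows that this does not follow formally from the case of a common level. On a finite product space, independent increasing events depend on disjoint sets of coordinates (see Kahn, 2022), and this would suffice if the independence were exact. Nearly independent events, however, may share all their coordinates (Talagrand, 1996). We replace disjointness by a coupling which is stable under approximation.

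Section \ref{s:prelim} fixes the notation. Section \ref{s:asymp} contains the positive results and Section \ref{s:neg} the negative ones. Three lemmas and an example are treated in the Appendix.

\section{The max--spectrum and monotone time series}\label{s:prelim}

Following Stoev, Michailidis and Taqqu (2006), a series is called \emph{max self--similar} with parameter $H$ if $\{X_m(k)\}_k\stackrel{d}{=}\{m^HX(k)\}_k$ for all $m\in\mathbb N$. Relation \eqref{e:joint} is an asymptotic form of this property, with $H=1/\alpha$. The \emph{max--spectrum} of a positive sample $X(1),\ldots,X(n)$ is
$$
Y_j:=\frac1{n_j}\sum_{k=1}^{n_j}\log_2X_{2^j}(k),\qquad n_j:=[n/2^j].
$$
Fix $\ell\ge2$ and weights with $\sum_{i=1}^\ell w_i=0$ and $\sum_{i=1}^\ell iw_i=1$. For a scale $j=j(n)$, the max--spectrum estimators are
$$
\widehat H_n:=\sum_{i=1}^\ell w_iY_{j+i},\qquad\widehat\alpha_n:=1/\widehat H_n.
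$$

\begin{definition}
A family of random variables is \emph{monotone} if its members are Borel functions, non--decreasing for the coordinatewise order, of one countable family of independent real random variables. The latter are called the innovations. An event is \emph{increasing} if its indicator is such a function.
\end{definition}

Many standard models are monotone. Among them are linear processes with non--negative coefficients, moving maxima, squared GARCH and ARCH($\infty$) processes, and waiting times in single--server queues. So are the solutions of $X(k)=A_kX(k-1)+B_k$ with independent non--negative $A_k$'s and $B_k$'s.

By the inequality of Harris (1960), a monotone family is \emph{associated} in the sense of Esary, Proschan and Walkup (1967): bounded non--decreasing functions of its members have non--negative covariance. We write $\Cov(A,B)$ for the covariance of two indicators, and use two standard consequences (cf.\ Newman, 1980). For increasing events $A,B_1,\ldots,B_d$,
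\begin{equation}\label{e:newman}
\Cov\Big(A,\bigcup_lB_l\Big)\le\sum_l\Cov(A,B_l),\qquad
0\le\P\Big(\bigcap_lB_l\Big)-\prod_l\P(B_l)\le\sum_{l<l'}\Cov(B_l,B_{l'}).
\end{equation}
They hold because $\sum_l1_{B_l}-1_{\cup B_l}$ and $\sum_l1_{B_l}-1_{\cap B_l}$ are non--decreasing; the second uses induction on $d$. The same inequalities are valid for decreasing events.

\section{Asymptotic properties}\label{s:asymp}

\subsection{Asymptotic independence (in the large scales regime)}

For an interval $I=(a,b]$ of length $|I|$, let $M(nI):=\max\{X(k):na<k\le nb\}$.

\begin{theorem}\label{t:indep}
Let $X$ be stationary and monotone. Suppose that, for some levels $u_n(\tau)$,
\begin{equation}\label{e:levels}
\P\{M_{[nt]}\le u_n(\tau)\}\longrightarrow e^{-t\tau},\quad\mbox{for all }t,\tau>0.
\end{equation}
Then, for all disjoint bounded intervals $I_1,\ldots,I_d$ and all $\tau_1,\ldots,\tau_d>0$,
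$$
\P\{M(nI_i)\le u_n(\tau_i),\ i=1,\ldots,d\}\longrightarrow\exp\Big\{-\sum_{i=1}^d\tau_i|I_i|\Big\}.
$$
In particular, \eqref{e:one} implies \eqref{e:joint}.
\end{theorem}

The proof uses the next lemma, which is proved in the Appendix. It says that nearly uncorrelated increasing events can be made to occur, in any combination, by raising one and the same configuration of the innovations. Let $\gamma$ be the standard Gaussian measure on $\R^d$. Call $h:\R^d\to(0,1]$ \emph{regular} if it is non--decreasing, bounded away from zero and smooth, with bounded derivatives of every order.

\begin{lemma}\label{l:coupling}
Let $h_1,\ldots,h_L$ be regular, and put
$$
\Delta:=\ln\int\prod_lh_l\,d\gamma-\sum_l\ln\int h_l\,d\gamma\ \ge0.
$$
For $S\subset\{1,\ldots,L\}$, let $\gamma_S$ be the probability measure proportional to $\prod_{l\in S}h_l\,d\gamma$. There are random vectors $V^S$, defined on one probability space, such that $V^S\le V^{S'}$ coordinatewise whenever $S\subset S'$, and
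$$
\Big|\E\varphi(V^S)-\int\varphi\,d\gamma_S\Big|\le3\Delta,\quad\mbox{for all $S$ and all Borel }\varphi:\R^d\to[0,1].
$$
\end{lemma}

The bound depends neither on the dimension nor on the smoothness of the $h_l$'s. This allows us to pass from one level to two.

\begin{proposition}\label{p:cross}
Fix $L$. For each $n$, let $A$ and $B_l\subset C_l$, $l=1,\ldots,L$, be increasing events. Suppose that, as $n\to\infty$, we have $\P(C_l)\to p_l>0$ and
$$
\Cov(A,C_l)\to0,\qquad\Cov(C_l,C_{l'})\to0,\qquad\Cov(B_l,B_{l'})\to0,
$$
for all $l$ and all $l'\ne l$. Then
$$
\limsup_{n\to\infty}\sum_{l=1}^L\Cov(A,B_l)\le\frac14\Big(\sum_{l=1}^Lp_l^2\Big)^{1/2}.
$$
\end{proposition}

\begin{proof}
By the quantile transformation, we may take the innovations to be standard Gaussian. The indicator of an increasing event is an $L^1$--limit of regular functions of finitely many innovations. Indeed, let $\phi$ be its conditional expectation given the first $d$ of them, and consider
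$$
x\mapsto\varepsilon+(1-\varepsilon)\int\phi\big(\sqrt{1-\varepsilon^2}\,x+\varepsilon z\big)\gamma(dz),
$$
with $d$ large and then $\varepsilon$ small. For each $n$, choose regular functions $f,g_l,h_l$ on a common space $\R^d$ within $1/n$ of $1_A,1_{B_l},1_{C_l}$ in $L^1$.

Apply Lemma \ref{l:coupling} to the $h_l$'s. By \eqref{e:newman}, and since $p_l>0$, we have $\Delta\to0$. Put
$$
F:=f(V^\emptyset),\qquad e_l:=g_l(V^{\{l\}}).
$$
Since $B_l\subset C_l$, the lemma gives $\E F=\P(A)+o(1)$ and $p_l\E e_l=\P(B_l)+o(1)$.

The variable $f(V^{\{l\}})-F$ is non--negative, and its mean is $\P(A|C_l)-\P(A)+o(1)$, which tends to zero. Hence
$$
p_l\E(Fe_l)=p_l\E(fg_l)(V^{\{l\}})+o(1)=\P(A\cap B_l)+o(1),
$$
and therefore
\begin{equation}\label{e:cov}
\sum_l\Cov(A,B_l)=\Cov\Big(F,\sum_lp_le_l\Big)+o(1).
\end{equation}
For $l\ne l'$, the vector $V^{\{l,l'\}}$ dominates both $V^{\{l\}}$ and $V^{\{l'\}}$. Since $\P(C_l\cap C_{l'})\to p_lp_{l'}$,
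$$
p_lp_{l'}\E(e_le_{l'})\le p_lp_{l'}\E(g_lg_{l'})(V^{\{l,l'\}})=\P(B_l\cap B_{l'})+o(1)=\P(B_l)\P(B_{l'})+o(1).
$$
Thus $\Cov(e_l,e_{l'})\le o(1)$. As $F$ and the $e_l$'s take values in $[0,1]$, we get $\Var(F)\le1/4$ and $\Var(\sum_lp_le_l)\le\sum_lp_l^2/4+o(1)$. It remains to apply the Cauchy--Schwarz inequality in \eqref{e:cov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:indep}]
Let $A_n(I,\tau):=\{M(nI)>u_n(\tau)\}$. These events are increasing. By \eqref{e:levels}, stationarity and monotonicity in $t$, we have $\P(A_n(I,\tau))\to1-e^{-\tau|I|}$. In view of \eqref{e:newman}, applied to the complements, it is enough to show that
\begin{equation}\label{e:pair}
\Cov(A_n(I,\tau),A_n(J,\tau'))\longrightarrow0,\quad\mbox{for disjoint $I,J$ and }\tau'\le\tau.
\end{equation}
These covariances are non--negative.

\emph{Suppose first that $\tau'=\tau$.} Let $K$ be the interval between $I$ and $J$, which may be empty, and write $u=u_n(\tau)$. By association,
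$$
\P\{M(nI)\le u,\,M(nJ)\le u\}\le\frac{\P\{M(n(I\cup K\cup J))\le u\}}{\P\{M(nK)\le u\}}\longrightarrow e^{-\tau(|I|+|J|)}.
$$
This gives \eqref{e:pair}.

\emph{Suppose next that $\tau'<\tau$.} Then $u_n(\tau')>u_n(\tau)$ for large $n$. Cut $J$ into $L$ intervals $J_l$ of equal length, and put
$$
A:=A_n(I,\tau),\qquad B_l:=A_n(J_l,\tau')\ \subset\ C_l:=A_n(J_l,\tau).
$$
Each covariance in the hypothesis of Proposition \ref{p:cross} involves a single level, so it tends to zero by the first case. Also $p_l=1-e^{-\tau|J|/L}\le\tau|J|/L$. The proposition and \eqref{e:newman} yield
$$
\limsup_{n\to\infty}\Cov(A_n(I,\tau),A_n(J,\tau'))\le\frac{\tau|J|}{4\sqrt L}.
$$
Letting $L\to\infty$ proves \eqref{e:pair}. Finally, \eqref{e:one} implies \eqref{e:levels} with $u_n(\tau)=(c_Xn/\tau)^{1/\alpha}$.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item \emph{(On the max--spectrum)} Relation \eqref{e:joint} is the only hypothesis of the distributional consistency theorem in Section 3.2 of SM. That theorem, on which their large--scale confidence intervals are based, therefore holds for every monotone series satisfying \eqref{e:one}.

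\item \emph{(On other tails and other index sets)} Relation \eqref{e:levels} holds for every series with a positive extremal index, whatever its marginal law. Neither stationarity nor the order of time is essential. Consider a monotone array $X_{n,i}$ and finitely many levels $u$. At each level, suppose that the $\P\{X_{n,i}>u\}$ tend to zero uniformly in $i$ and have bounded sums, and that
$$
\P\{\max_iX_{n,i}\le u\}-\prod_i\P\{X_{n,i}\le u\}\longrightarrow0.
$$
Then maxima over disjoint index sets are asymptotically independent at these levels. In the first case of the proof, take for $K$ the complement of $I\cup J$. In the second, cut $J$ so that $\P(C_l)\le\mathrm{const}/L+o(1)$, pass to a subsequence, and discard the parts with $\P(C_l)\to0$.

\item \emph{(On the coupling)} For $L=1$, Lemma \ref{l:coupling} uses the drift of F\"ollmer (1985). Eldan (2019) studies quantitative forms of the Harris inequality in Gaussian space. What is needed here is a simultaneous ordering over all subsets $S$. In general, such an ordering does not follow from pairwise stochastic domination (Fill and Machida, 2001). We do not know whether Theorem \ref{t:indep} holds for all associated series.
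\end{enumerate}

\subsection{Rates and asymptotic normality (in the intermediate scales regime)}

When the number of blocks grows, we need a rate in \eqref{e:one}.

\begin{condition}\label{c:rate}
There are positive constants $c_X,\beta,C,u_0$ such that
$$
\big|\ln\P\{M_n\le u\}+c_Xnu^{-\alpha}\big|\le Cnu^{-\alpha}\big(n^{-\beta}+u^{-\alpha\beta}\big),\quad n\ge1,\ u\ge u_0.
$$
\end{condition}

This is the first condition in Section 3.1 of SM, with their $c_1(x)$ equal to $C(1+x^{-\alpha\beta})$, restricted to high levels. It concerns only the law of each single variable $M_n$. For the normal limit we also assume that a block--maximum is asymptotically determined by the innovations of its own block.

\begin{condition}\label{c:local}
We have $X(k)=g(\xi_{k+i},\,i\in\Z)$, where $g$ is non--decreasing and the $\xi_i$'s are i.i.d.\ vectors with independent coordinates. Moreover, $M_n-\widetilde M_n=o_P(n^{1/\alpha})$ for some function $\widetilde M_n$ of $\xi_1,\ldots,\xi_n$.
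\end{condition}

\begin{theorem}\label{t:clt}
Let $X$ be stationary and positive, and let Condition \ref{c:rate} hold. Suppose that $n_j\to\infty$ and $\epsilon_n:=2^{-j\beta}(\ln n)^{1+\beta}\to0$.

{\rm(i)} If $X$ is associated, then $\widehat\alpha_n-\alpha=O_P(n_j^{-1/2}+\epsilon_n)$.

{\rm(ii)} If Condition \ref{c:local} holds and $\sqrt{n_j}\,\epsilon_n\to0$, then $\sqrt{n_j}(\widehat\alpha_n-\alpha)\dto\mathcal N(0,\alpha^2c_w)$. Here
$$
c_w=\sum_{i,i'=1}^\ell w_iw_{i'}2^{\max\{i,i'\}}\Cov\big(\log_2Z_1,\ \log_2(Z_1\vee(2^{|i-i'|}-1)Z_2)\big),
$$
where $Z_1$ and $Z_2$ are independent standard $1$--Fr\'echet variables.
\end{theorem}

The role of a mixing condition is played by the next lemma, proved in the Appendix. It controls the number of associated events that occur by the single probability that all of them do.

\begin{lemma}\label{l:count}
Let $\eta_1,\ldots,\eta_k$ be associated indicators with mean $p>0$. Put $U:=\sum_i(\eta_i-p)$ and $\Delta:=\ln\big(\P\{\eta_1=\cdots=\eta_k=1\}/p^k\big)$. Then, for $0\le\theta\le1$,
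$$
\E e^{\theta U}\le\big(\E e^{\theta(\eta_1-p)}\big)^ke^{8\theta\Delta}\qquad\mbox{and}\qquad\E|U|\le2\sqrt{kp(1-p)}+16\Delta.
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:clt}]
By the Delta--method, it suffices to treat $\widehat H_n$. Fix a scale $j'\in\{j+1,\ldots,j+\ell\}$, and write $m=2^{j'}$, $k=n_{j'}$ and $y_n=4\ln n$. Define
$$
T_i:=c_Xm\,X_m(i)^{-\alpha},\qquad G_i:=\ln(T_i\wedge y_n),\qquad\eta_i(y):=1\{T_i\ge y\}.
$$
Let $p(y)$, $U(y)$ and $\Delta(y)$ be the quantities of Lemma \ref{l:count} for $\eta_1(y),\ldots,\eta_k(y)$.

Since $\epsilon_n\to0$, the level $u=(c_Xm/y)^{1/\alpha}$ exceeds $u_0$ for all $0<y\le y_n$ when $n$ is large. Apply Condition \ref{c:rate} at this level to $M_m$ and to $M_{km}$. With $b(y):=C'm^{-\beta}y(1+y^\beta)$, for a suitable constant $C'$, we obtain
\begin{equation}\label{e:py}
|\ln p(y)+y|\le b(y),\qquad\Delta(y)\le2k\,b(y),\qquad e^{-2y}\le p(y)\le e^{-y/2}.
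\end{equation}
In particular, $\P\{\max_{i\le k}T_i\ge y_n\}\le k/n^2\to0$, and all moments of $G_1$ are bounded in $n$. Denote by $\overline G_{j'}$ the average of $G_1,\ldots,G_k$, and put $\mu:=\int_0^\infty e^{-y}\ln y\,dy$. By the constraints on the weights, with probability tending to one,
\begin{equation}\label{e:HG}
\widehat H_n-H=-\frac H{\ln2}\sum_{i=1}^\ell w_i(\overline G_{j+i}-\mu).
\end{equation}
We have $G_i=\int_0^{y_n}(\eta_i(y)-1\{y\le1\})\,dy/y$. Since $|p(y)-e^{-y}|\le e^{-y/2}b(y)$, it follows that
\begin{equation}\label{e:bias}
\E G_1-\mu=O(m^{-\beta}+n^{-4}).
\end{equation}

\emph{Part (i).} By Lemma \ref{l:count} and \eqref{e:py},
\begin{equation}\label{e:L1}
\E|U(y)|\le2\sqrt{2ky}\,e^{-y/4}+32k\,b(y).
\end{equation}
Integrating against $dy/y$ over $(0,y_n]$ gives $\E|\overline G_{j'}-\E G_1|=O(k^{-1/2}+\epsilon_n)$. Together with \eqref{e:HG} and \eqref{e:bias}, this proves (i).

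\emph{Part (ii).} Let $\widetilde\eta_i(y)$ and $\widetilde G_i$ be the conditional expectations of $\eta_i(y)$ and $G_i$, given the innovations indexed by the $i$-th block. The $\widetilde\eta_i(y)$'s are i.i.d.\ and are non--increasing in the innovations. Put $\widetilde U(y):=\sum_i(\widetilde\eta_i(y)-p(y))$.

Fix $y>0$. Condition \ref{c:local} and the continuity of the Fr\'echet law imply that $\E(\eta_1-\widetilde\eta_1)^2\to0$. Hence the variances of the bounded centered variables $2(\eta_1-p)$, $2(\widetilde\eta_1-p)$ and $\eta_1+\widetilde\eta_1-2p$ have the same limit $v:=4e^{-y}(1-e^{-y})$.

Let $\Lambda:=e^{U/\sqrt k}$ and $\widetilde\Lambda:=e^{\widetilde U/\sqrt k}$, and note that $\Delta(y)=o(\sqrt k)$. By Lemma \ref{l:count}, by independence, and by the Harris inequality, respectively,
$$
\limsup\E\Lambda^2\le e^{v/2},\qquad\E\widetilde\Lambda^2\to e^{v/2},\qquad\E\Lambda\widetilde\Lambda\ge\big(\E e^{(\eta_1+\widetilde\eta_1-2p)/\sqrt k}\big)^k\to e^{v/2}.
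$$
Thus $\E(\Lambda-\widetilde\Lambda)^2\to0$. As $\widetilde U/\sqrt k$ is tight, $(U-\widetilde U)/\sqrt k\to0$ in probability. This variable has mean zero, and its positive part is at most $\Lambda+|\widetilde U|/\sqrt k$, which is bounded in $L^2$. It therefore tends to zero in $L^1$.

We now integrate over $y$. We have \eqref{e:L1} and $\E|\widetilde U(y)|\le\sqrt{2ky}\,e^{-y/4}$, and also $\sqrt k\int_0^{y_n}b(y)\,dy/y\to0$. Dominated convergence then gives
$$
\frac1{\sqrt k}\E\Big|\sum_{i=1}^k(G_i-\widetilde G_i)\Big|\le\int_0^{y_n}\frac{\E|U(y)-\widetilde U(y)|}{\sqrt k}\,\frac{dy}y\longrightarrow0.
$$
Likewise $\E|G_1-\widetilde G_1|\to0$, since $\E|\eta_1-\widetilde\eta_1|\le\sqrt{p(1-p)}$.

For the $s$-th block of scale $j+\ell$, average the $\widetilde G$'s over its sub--blocks of scale $j+i$, multiply by $w_i$, and sum over $i$. Call the result $\zeta_s$. On each scale only a bounded number of blocks is left over, so \eqref{e:HG} and \eqref{e:bias} give
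$$
\widehat H_n-H=-\frac H{\ln2}\,\frac1{n_{j+\ell}}\sum_{s=1}^{n_{j+\ell}}(\zeta_s-\E\zeta_s)+o_P(n_j^{-1/2}).
$$
The $\zeta_s$'s are i.i.d., with all moments bounded. By Theorem \ref{t:indep}, $\zeta_1$ converges in law to the same combination $\zeta$ of the $\ln T_i$'s for i.i.d.\ Fr\'echet data. For such data only nested blocks are correlated, and counting the nested pairs gives $2^\ell\Var(\zeta)=c_w(\ln2)^2$. Lyapunov's theorem completes the proof.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item \emph{(On the rate)} With $2^j$ of order $n^{1/(1+2\beta)}$, part (i) gives the rate $n^{-\beta/(1+2\beta)}$, up to a logarithm. This is the optimal rate for independent data under a second--order condition (Hall and Welsh, 1984). We have not been able to remove the logarithm, or the locality assumption in part (ii).
\item \emph{(On the conditions)} Condition \ref{c:rate} controls exponentially small values of $\P\{M_n\le u\}$, and the proof uses this. Proposition \ref{p:linear} verifies both conditions for a class of linear processes. The class includes the autoregression with Pareto innovations in Section 2 of SM, which is not $m$--dependent.
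\item \emph{(On the variance)} The constant $c_w$ is that of independent data, as in Proposition 2.1 of Stoev, Michailidis and Taqqu (2006). The exponent $\max\{i,i'\}$ is misprinted as a minimum in SM.
\item \emph{(On Lemma \ref{l:count})} Liggett and Steif (2006) deduce stochastic domination from the probability of a long run. They assume that association persists under conditioning, which is not required here.
\end{enumerate}

\section{On time series without positive dependence}\label{s:neg}

\subsection{Dependent block--maxima}

\begin{theorem}\label{t:counter}
For every $\alpha>0$ and $N\in\mathbb N$, there is a stationary ergodic series $X$ with the following properties.

{\rm(i)} $X$ is max self--similar with parameter $1/\alpha$.

{\rm(ii)} $\P\{X(k)\le u_k,\ k\in K\}=\exp\{-\sum_{k\in K}u_k^{-\alpha}\}$ whenever $K\subset\Z$ is finite and the $u_k>0$ take at most $N$ distinct values.

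{\rm(iii)} The $X(k)$'s are not independent.

\noindent Consequently, $X$ has extremal index one and satisfies \eqref{e:one}, but its normalized block--maxima converge to a dependent sequence, namely to $X$ itself.
\end{theorem}

We modify a Poisson process locally, in the spirit of Moran (1967). The modification preserves the invariance that underlies the self--similar extremal processes of O'Brien, Torfs and Vervaat (1990).

\begin{proof}
Let $\Pi$ and $\Xi$ be independent Poisson processes of unit intensity on $\R\times(0,\infty)$. We call the coordinates of a point $(t,y)$ its time and its height. To each $(s,z)\in\Xi$ attach the box $[s,s+1/z]\times[z,2z]$, of area one, and \emph{retain} the boxes that meet no other box. The maps
\begin{equation}\label{e:group}
(t,y)\mapsto(at+b,\,y/a),\qquad a>0,\ b\in\R,
\end{equation}
preserve area, act transitively, and commute with this construction. The points whose boxes meet a given box form a set of finite area. Hence the retained boxes are locally finite, and they cover any given point with positive probability.

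Let $r:=N+2$. The \emph{sign} of a set of $r$ points is $\prod_{a<b}\sgn\big((t_a-t_b)(y_a-y_b)\big)$. It is reversed when two points exchange their heights. In every retained box that contains exactly $r$ points of $\Pi$, of negative sign, exchange the heights of the two leftmost points. Call the resulting process $\Pi'$, and put
$$
X(k):=\big(\inf\{y:(t,y)\in\Pi',\ k-1<t\le k\}\big)^{-1/\alpha}.
$$
This series is a shift--equivariant function of an i.i.d.\ sequence, namely of the restrictions of $(\Pi,\Xi)$ to unit time strips. It is therefore stationary and ergodic. The law of $\Pi'$ is invariant under \eqref{e:group}, and the map $(t,y)\mapsto(t/m,my)$ gives (i).

Given $\Xi$, the restrictions of $\Pi'$ to the retained boxes and to their complement are independent. On the complement $\Pi'$ is Poisson. In a box, its density relative to the Poisson law is one plus the sign on configurations of $r$ points, and one otherwise.

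\emph{Proof of (ii).} The event in (ii) states that $\Pi'$ has no point with $y<a(t)$. Here $a(t)=u_k^{-\alpha}$ on $(k-1,k]$ for $k\in K$, and $a(t)=0$ elsewhere. The function $a$ takes at most $r-1$ values. Among any $r$ times, two therefore have the same value of $a$. Exchanging the corresponding heights preserves the event and reverses the sign. So the sign integrates to zero over the event in every box, and the event has the same probability as for $\Pi$.

\emph{Proof of (iii).} Suppose that the $X(k)$'s are independent. By invariance, the minimal heights $y_{m,k}$ of $\Pi'$ over the time intervals $((k-1)/m,k/m]$ are then i.i.d.\ exponential with mean $m$. So the point processes $\{(k/m,y_{m,k})\}_k$ converge in law to a Poisson process of unit intensity. They also converge almost surely to $\Pi'$, because the points of $\Pi'$ have distinct times and only finitely many lie in each set $[-T,T]\times(0,T]$. It remains to show that $\Pi'$ is not such a Poisson process.

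Let $W$ be a square of small area $\varepsilon$ around a fixed point. Let $\phi$ be the sign of $\Pi'\cap W$ if this set has exactly $r$ points, and zero otherwise. For a Poisson process, $\E\phi=0$. Given $\Xi$, there are three cases.
\begin{itemize}
\item If $W$ meets no retained box, then $\E(\phi|\Xi)=0$.
\item If $W$ lies in a retained box, then $\E(\phi|\Xi)=e^{-1}\varepsilon^r/r!$. This is the Poisson probability that the box has exactly $r$ points, all in $W$.
\item Otherwise $|\E(\phi|\Xi)|\le(2\varepsilon)^r/r!$. Indeed, the density in each box is at most $2$, so the $r$-th factorial moment of the number of points in $W$ is at most $(2\varepsilon)^r$.
\end{itemize}
As $\varepsilon\to0$, the probability of the second case has a positive limit, and that of the third tends to zero. Hence $\E\phi>0$ for small $\varepsilon$.
\end{proof}

\subsection{A logarithmic bound for all estimators}

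Call a stationary series \emph{exactly Fr\'echet} with parameter $H=1/\alpha$ if, for some $\sigma>0$,
$$
\P\{M_n\le u\}=\exp\{-n(u/\sigma)^{-1/H}\},\quad\mbox{for all }n\ge1,\ u>0.
$$
Such a series has extremal index one and satisfies Condition \ref{c:rate} for every $\beta$. The estimator $\widehat H_n$ is unbiased for it. Clearly $\ln M_n/\ln n-H=O_P(1/\ln n)$. We show that this crude rate is the best possible, even for absolutely regular series, for which \eqref{e:joint} does hold. Recall that absolute regularity means that the total variation distance between the joint law of $\{X(k)\}_{k\le-t}$ and $\{X(k)\}_{k\ge t}$ and the product of their laws tends to zero, as $t\to\infty$.

\begin{theorem}\label{t:log}
Let $H_n^*$ be any sequence of Borel functions of $X(1),\ldots,X(n)$, and let $r_n>0$ satisfy $r_n\ln n\to0$. For all $H_0,\varepsilon>0$, there is an absolutely regular, exactly Fr\'echet series with parameter $H\in[H_0,H_0+\varepsilon]$ such that
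$$
\limsup_{n\to\infty}\P\{|H_n^*-H|>r_n\}=1.
$$
\end{theorem}

We change the series on rare, long stretches of time, once for each of a sequence of sample sizes. This scheme is familiar in inference for ergodic processes (see e.g.\ Adams and Nobel, 1998). The problem is to keep every maximum exactly Fr\'echet. It is solved by the next lemma, proved in the Appendix. In this subsection, intervals are sets of consecutive integers, and $|I|$ denotes cardinality.

\begin{lemma}\label{l:fill}
Let $\chi$ be continuous and piecewise $C^1$ on $[0,\infty)$, with $\chi(0)=0$ and $1\le\chi'\le\kappa$, where $\kappa>1$. Put $p:=\kappa^{-3}$. For every $d$, there is a random vector $F\in(0,\infty)^d$ such that
$$
p\,e^{-|I|\chi(y)}+(1-p)\,\P\{\min_IF>y\}=e^{-|I|y},
$$
for all intervals $I\subset\{1,\ldots,d\}$ and all $y\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:log}]
\emph{The construction.} Let the $T^0(k)$ be i.i.d.\ standard exponential, and let the $\upsilon_{s,k}$ be further independent uniform variables. The parameters $2\le n_1<n_2<\cdots$ and $\delta_s>0$ will be chosen below; in this proof $n_s$ denotes a sample size. Put $\lambda_s:=n_s^{-2}$ and
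$$
\psi_s(y):=y\,\big(\min\{\max\{y/\lambda_s,1\},\lambda_s^{-2}\}\big)^{\delta_s}.
$$
Then $1\le\psi_s'\le\kappa_s:=(1+\delta_s)n_s^{4\delta_s}$. Let $p_s:=\kappa_s^{-3}$.

Call $k$ an \emph{$s$--cut} if $T^0(k)\le\lambda_s$, and call a maximal interval without $s$--cuts an \emph{$s$--gap}. We define $T^s$ from $T^{s-1}$ as follows. At the $s$--cuts, $T^s:=T^0$. Each $s$--gap is \emph{kept} with probability $p_s$, and then $T^s:=\psi_s^{-1}(T^{s-1})$ on it. Otherwise it is \emph{refilled}, and $T^s:=\lambda_s+F$ on it. Here $F$ is given by Lemma \ref{l:fill} for $\chi(y)=\psi_s(\lambda_s+y)-\lambda_s$. The decision and the vector $F$ are generated from $\upsilon_{s,a}$, where $a$ is the cut just before the gap. The sequences $T^s$ are jointly stationary, and $T^s\wedge\lambda_s=T^0\wedge\lambda_s$.

Let $\mathcal G_s$ be generated by the sequence $T^0\wedge\lambda_s$. We claim that, for every interval $I$ and every $y\ge\lambda_s$,
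\begin{equation}\label{e:cond}
\P\{\min_IT^s>y\,|\,\mathcal G_s\}=e^{-|I|(y-\lambda_s)}\,1\{I\mbox{ contains no $s$--cut}\}.
\end{equation}
First, this identity holds with $T^{s-1}$ in place of $T^s$. If $s=1$ or $y<\lambda_{s-1}$, it is the lack of memory of $T^0$. Otherwise, condition on $\mathcal G_{s-1}\supset\mathcal G_s$ and use induction. For $I$ inside an $s$--gap, the left--hand side of \eqref{e:cond} therefore equals
$$
p_se^{-|I|(\psi_s(y)-\lambda_s)}+(1-p_s)\P\{\min_IF>y-\lambda_s\},
$$
and the claim follows from Lemma \ref{l:fill}. Hence $\P\{\min_IT^s>y\}=e^{-|I|y}$ for all $y\ge0$.

Put $\sigma_0:=1$ and
$$
H_s:=(1+\delta_s)H_{s-1},\qquad\sigma_s:=\sigma_{s-1}\lambda_s^{\delta_sH_{s-1}},\qquad X^s:=\sigma_s(T^s)^{-H_s}.
$$
Each $X^s$ is exactly Fr\'echet with parameter $H_s$. Suppose that $k$ lies in a kept gap and $T^{s-1}(k)\le1/\lambda_s$. Then $T^{s-1}(k)=\lambda_s^{-\delta_s}T^s(k)^{1+\delta_s}$, and so $X^s(k)=X^{s-1}(k)$. It follows that
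\begin{equation}\label{e:close}
\P\{X^s(k)\ne X^{s-1}(k)\mbox{ for some }1\le k\le n_s\}\le n_s(\lambda_s+e^{-1/\lambda_s})+1-p_s.
\end{equation}

\emph{The choice of the parameters.} Suppose that $X^{s-1}$ has been defined. For any $n$, the events
$$
\{|H_n^*(X^{s-1})-H_{s-1}-5ir_n|\le2r_n\},\qquad i=1,\ldots,s,
$$
are disjoint, so one of them has probability at most $1/s$. For that $i$, take $\delta_s:=5ir_n/H_{s-1}$, so that $H_s=H_{s-1}+5ir_n$. For fixed $s$, we have $\delta_s\ln n\to0$ as $n\to\infty$. We can therefore choose $n=n_s>n_{s-1}$ so large that the right--hand side of \eqref{e:close} and $|\ln(\sigma_s/\sigma_{s-1})|$ are at most $2^{-s}$, and
$$
H_s-H_{s-1}\le2^{-s}\min\{\varepsilon,r_{n_1},\ldots,r_{n_{s-1}}\}.
$$
By the Borel--Cantelli lemma, each $X^s(k)$ is eventually constant in $s$. The limit $X$ is stationary and exactly Fr\'echet, with $H=\lim H_s\in[H_0,H_0+\varepsilon]$. Moreover, $|H-H_s|\le r_{n_s}$, and $X$ agrees with $X^{s-1}$ on $\{1,\ldots,n_s\}$ outside an event of probability $2^{1-s}$. Thus
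$$
\P\{|H^*_{n_s}(X)-H|\le r_{n_s}\}\le1/s+2^{1-s}\longrightarrow0.
$$

\emph{Absolute regularity.} The vectors $\omega_k:=(T^0(k),\upsilon_{1,k},\upsilon_{2,k},\ldots)$ are i.i.d. Fix $s$ and $t$. Let $\Omega$ be the event that both $(-t,0)$ and $(0,t)$ contain an $s$--cut, and that neither $-t$ nor $t$ lies in a gap refilled at a stage after $s$. Then $\P(\Omega^c)\le2e^{-\lambda_s(t-1)}+2^{1-s}$.

On $\Omega$, up to stage $s$, every gap that meets $(-\infty,-t]$ is bounded by cuts at negative sites. At a later stage, the only possible exception is the gap containing $-t$. That gap is kept, and so it is transformed site by site. Hence, on $\Omega$, the sequence $\{X(k)\}_{k\le-t}$ agrees with a fixed function of $\{\omega_k\}_{k<0}$. In the same way, $\{X(k)\}_{k\ge t}$ agrees with a function of $\{\omega_k\}_{k>0}$. These two functions are independent, so the total variation distance in question is at most $3\P(\Omega^c)$. Let $t\to\infty$, and then $s\to\infty$.
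\end{proof}

\noindent{\bf Remark.} By Theorem \ref{t:log}, association cannot be dropped from Theorem \ref{t:clt}. Nor can $m$--dependence in the central limit theorem of SM be replaced by absolute regularity without a rate. A perfect Fr\'echet fit on every block size thus does not, by itself, justify standard errors computed under independence.

\section{Appendix}

\subsection{The monotone coupling}

\begin{proof}[Proof of Lemma \ref{l:coupling}]
Let $W$ be a Brownian motion in $\R^d$. For $0\le t\le1$, put
$$
\pi_l(t,x):=\E h_l(x+W_1-W_t),\qquad b_l:=\nabla_x\ln\pi_l,\qquad p_l:=\pi_l(0,0)=\int h_l\,d\gamma.
$$
The function $\pi_l$ is non--decreasing in $x$. The field $b_l$ is bounded, Lipschitz in $x$, and has non--negative coordinates. Let $V$ solve $dV_t=dW_t+\sum_lb_l(t,V_t)\,dt$ with $V_0=0$. Define
$$
v_l(t):=b_l(t,V_t),\quad v_S:=\sum_{l\in S}v_l,\quad v:=\sum_{l=1}^Lv_l,\quad V_t^S:=W_t+\int_0^tv_S(s)\,ds,\quad V^S:=V_1^S.
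$$
All the drifts are evaluated along the same path $V$. Hence $V_t^S$ is non--decreasing in $S$, and $V_t^S\le V_t$.

Put $\Lambda_S:=\exp\{-\int_0^1v_S\cdot dW-\frac12\int_0^1|v_S|^2dt\}$ and $Z_S:=\Lambda_S\prod_{l\in S}(h_l(V^S)/p_l)$. By Girsanov's theorem, $V^S$ has law $\gamma$ under $\Lambda_S\,d\P$. Therefore
\begin{equation}\label{e:gir}
\E\big(\varphi(V^S)Z_S\big)=R_S\int\varphi\,d\gamma_S,\qquad R_S:=\int\prod_{l\in S}\frac{h_l}{p_l}\,d\gamma\le e^\Delta.
\end{equation}
The last bound follows from the Harris inequality. We shall show that $Z_S$ is rarely much smaller than one.

\emph{The drifts are nearly orthogonal.} Since $\pi_l$ solves the backward heat equation, It\^o's formula gives
\begin{equation}\label{e:ito}
d\ln\pi_l(t,V_t)=v_l\cdot dW+\big(v_l\cdot v-\tfrac12|v_l|^2\big)dt.
\end{equation}
Summing over $l\in S$, we get
\begin{equation}\label{e:pos}
\ln\Big(\Lambda_S\prod_{l\in S}\frac{h_l(V_1)}{p_l}\Big)=\int_0^1\Big(v_S\cdot(v-v_S)+\sum_{l<l',\ l,l'\in S}v_l\cdot v_{l'}\Big)dt\ \ge0.
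\end{equation}
For $S=\{1,\ldots,L\}$ this reads $Z_S=e^\Gamma$, where $\Gamma:=\sum_{l<l'}\int_0^1v_l\cdot v_{l'}\,dt$. By \eqref{e:gir}, $\E e^\Gamma=e^\Delta$. Jensen's inequality gives $\E\Gamma\le\Delta$.

\emph{Removing the drifts outside $S$ has little effect on $h_l$, for $l\in S$.} Fix $l\in S$, and put
$$
Q_l(t):=\frac{\pi_l(t,V_t^S)}{\pi_l(t,V_t)}\in(0,1],\qquad\widetilde v_l(t):=b_l(t,V_t^S).
$$
We have $d\ln\pi_l(t,V_t^S)=\widetilde v_l\cdot dW+(\widetilde v_l\cdot v_S-\frac12|\widetilde v_l|^2)\,dt$. Subtract \eqref{e:ito} and apply It\^o's formula to the exponential. This yields
$$
dQ_l=Q_l(\widetilde v_l-v_l)\cdot dW+Q_l\big(\widetilde v_l\cdot(v_S-v_l)-v_l\cdot(v-v_l)\big)dt.
$$
The stochastic integral is a martingale, since its integrand is bounded. Both scalar products in the drift are non--negative, $Q_l\le1$, and $Q_l(0)=1$. Hence
$$
\sum_{l\in S}\E(1-Q_l(1))\le\sum_{l\in S}\E\int_0^1v_l\cdot(v-v_l)\,dt\le2\E\Gamma\le2\Delta.
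$$

By \eqref{e:pos}, $Z_S\ge\prod_{l\in S}Q_l(1)\ge1-\sum_{l\in S}(1-Q_l(1))$. So \eqref{e:gir} gives, for $0\le\varphi\le1$,
$$
\int\varphi\,d\gamma_S\ge e^{-\Delta}\big(\E\varphi(V^S)-2\Delta\big)\ge\E\varphi(V^S)-3\Delta.
$$
The same bound for $1-\varphi$ completes the proof.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{l:count}]
For $S\subset\{1,\ldots,k\}$, let $R(S):=p^{-|S|}\E\prod_{i\in S}\eta_i$. By association, $R(S\cup T)\ge R(S)R(T)$ for disjoint $S$ and $T$. Also $R(S)\le R(S\cup\{i\})\le R(S)/p$.

Say that a random set has density $w$ if it contains each index independently with probability $w$. Let $\rho(w)$ be the mean of $R$ over such a set. Then $\rho$ is non--decreasing, $\rho(0)=1$ and $\rho(1)=e^\Delta$. For $0<\theta\le1$, put $t:=e^\theta-1\le2\theta$ and $q:=tp/(1+tp)\le t$. Expanding $\prod_i(1+t\eta_i)$, we find
$$
\E e^{\theta U}=\big(\E e^{\theta(\eta_1-p)}\big)^k\rho(q).
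$$
For the first assertion it is thus enough to show that $\rho(q)\le e^{4t\Delta}$. This is clear if $t\ge1/4$, so let $t<1/4$.

Let $S$ and $T$ be independent, with densities $q$ and $w\in[t,1-t]$. Let $S^*$ be independent of $T$, with the law of $S$ reweighted by $R(S)/\rho(q)$. Then
$$
\rho(w+t)\ge\E R(S\cup T)\ge\E\big(R(S)R(T\setminus S)\big)=\rho(q)\,\E R(T\setminus S^*).
$$
Given the status of all other indices, the odds that $i\in S^*$ are at most $q/((1-q)p)=t$. By revealing the indices one at a time, we can therefore couple $S^*$ inside a set of density $t$, independent of $T$. Hence $\E R(T\setminus S^*)\ge\rho(w(1-t))\ge\rho(w-t)$, and
$$
\rho(w+t)\ge\rho(q)\rho(w-t).
$$
Apply this for $w=t,3t,5t,\ldots$. There are $[1/(2t)]\ge1/(4t)$ steps, so $e^\Delta\ge\rho(q)^{1/(4t)}$, as required.

For the second assertion, let $v:=kp(1-p)$. If $v<1$, then $\E|U|\le2v\le2\sqrt v$. Otherwise take $\theta=v^{-1/2}$. Since $e^z\le1+z+z^2$ for $z\le1$, the first assertion gives $\E e^{\theta(U-8\Delta)}\le e$. As $z_+\le e^{z-1}$, we get $\E(U-8\Delta)_+\le\sqrt v$. Finally, $\E|U|=2\E U_+$ because $\E U=0$.
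\end{proof}

\begin{proof}[Proof of Lemma \ref{l:fill}]
We use an interval splitting process (cf.\ Brennan and Durrett, 1986) with time--dependent rates. Regard the coordinates of a vector in $(0,\infty)^d$ as the lifetimes of the sites $1,\ldots,d$. A \emph{run} at time $y$ is a maximal interval of living sites. For i.i.d.\ standard exponential lifetimes, an interval $J$ is a run with probability
$$
a_J(y)=e^{-|J|y}(1-e^{-y})^{b(J)},
$$
where $b(J)\le2$ is the number of its neighbors in $\{1,\ldots,d\}$. These probabilities solve the forward equation $a'=\mathcal Ka$, where
$$
(\mathcal Ka)_J:=-|J|a_J+\sum_{J'\to J}a_{J'}.
$$
Here $J'\to J$ means that deleting one site of $J'$, necessarily unique, leaves $J$ as one of the pieces. Define
$$
\nu_J(y):=\frac{a_J(y)-p\,a_J(\chi(y))}{1-p},\qquad\phi_J(y):=\frac{a_J(y)-p\,\chi'(y)\,a_J(\chi(y))}{1-p}.
$$
Then $\nu'=\mathcal K\phi$ almost everywhere, and $\nu(0)=a(0)$. Since $y\le\chi(y)\le\kappa y$ and $1-e^{-y}$ is concave, we have $a_J(\chi(y))\le\kappa^2a_J(y)$. As $p\kappa^3=1$, it follows that $0\le\phi_J\le\nu_J$. Write $\phi_J=c_J\nu_J$, with $0\le c_J\le1$.

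Now start with all sites alive, and let each site of a run $J$ die at rate $c_J(y)$ at time $y$. The run probabilities $\widetilde\nu$ of this process solve the linear system $\widetilde\nu'=\mathcal K(c\widetilde\nu)$, $\widetilde\nu(0)=a(0)$, whose coefficients are bounded. So does $\nu$, and hence $\widetilde\nu=\nu$. The vector $F$ of lifetimes satisfies $\P\{\min_IF>y\}=\sum_{J\supset I}\nu_J(y)$. Since $\sum_{J\supset I}a_J(y)=e^{-|I|y}$, this is the stated identity. The identity also shows that the lifetimes are positive and finite.
\end{proof}

\subsection{Linear processes}

\begin{proposition}\label{p:linear}
Let $X(k)=\sum_{i\ge0}a_i\xi_{k-i}$, where $1=a_0\ge a_1\ge\cdots\ge0$ and $\sum_ia_i^\delta<\infty$ for some $\delta<\alpha$, $\delta\le1$. Let the $\xi_i$'s be positive and i.i.d., with
$$
-\ln\P\{\xi_1\le x\}=c\,x^{-\alpha}(1+O(x^{-\rho})),\quad\mbox{as }x\to\infty,
$$
for some $c,\rho>0$. Then Conditions \ref{c:rate} and \ref{c:local} hold, with $c_X=c$ and some $\beta>0$.
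\end{proposition}

\begin{proof}
Put $z_i:=a_i\xi_{k-i}$, and write $X(k)=X^\vee(k)+R(k)$, where $X^\vee(k):=\max_iz_i$. The remainder $R(k)=\inf_i\sum_{i'\ne i}z_{i'}$ is non--decreasing in the innovations, and $R(k)^2\le2\sum_{i<i'}z_iz_{i'}$. Fix $q$ with $\max\{\delta,\alpha/2\}<q<\alpha$. Then $\E R(k)^{2q}<\infty$, by subadditivity if $q\le1$ and by Minkowski's inequality otherwise.

The maximum $M_n^\vee$ of $X^\vee(1),\ldots,X^\vee(n)$ satisfies, uniformly in $n$,
$$
-\ln\P\{M_n^\vee\le u\}=\Big(n+\sum_{i\ge1}a_i^\alpha\Big)c\,u^{-\alpha}(1+O(u^{-\rho})).
$$
Take $\kappa\in(\alpha/(2q),1)$. By the Harris inequality,
$$
\P\{M_n^\vee\le u\}\ge\P\{M_n\le u\}\ge\P\{M_n^\vee\le u-u^\kappa\}\,\P\{R(1)\le u^\kappa\}^n,
$$
and $-\ln\P\{R(1)\le u^\kappa\}=O(u^{-2q\kappa})$. This gives Condition \ref{c:rate}, with $\alpha\beta=\min\{\alpha,\rho,1-\kappa,2q\kappa-\alpha\}$. Finally, $M_n\ge\widetilde M_n:=\max_{1\le i\le n}\xi_i$, and the two have the same limit law after division by $n^{1/\alpha}$. Their difference is therefore $o_P(n^{1/\alpha})$.
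\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Adams, T.~M. and Nobel, A.~B. (1998). On density estimation from ergodic processes. \emph{Ann. Probab.} 26.
\item Balan, R. and Louhichi, S. (2009). Convergence of point processes with weakly dependent points. \emph{J. Theoret. Probab.} 22.
\item Brennan, M.~D. and Durrett, R. (1986). Splitting intervals. \emph{Ann. Probab.} 14.
\item B\"ucher, A. and Segers, J. (2018a). Maximum likelihood estimation for the Fr\'echet distribution based on block maxima extracted from a time series. \emph{Bernoulli} 24.
\item B\"ucher, A. and Segers, J. (2018b). Inference for heavy tailed stationary time series based on sliding blocks. \emph{Electron. J. Stat.} 12.
\item Carl, D.~L., Padoan, S.~A. and Rizzelli, S. (2025). Asymptotic theory for the likelihood-based block maxima method in time series. arXiv:2506.17448.
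\item Davis, R.~A. and Hsing, T. (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{Ann. Probab.} 23.
\item Doukhan, P., Jakubowski, A. and Lang, G. (2015). Phantom distribution functions for some stationary sequences. \emph{Extremes} 18. arXiv:1509.05449.
\item Eldan, R. (2019). Second-order bounds on correlations between increasing families. arXiv:1912.11641.
\item Esary, J.~D., Proschan, F. and Walkup, D.~W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38.
\item Fill, J.~A. and Machida, M. (2001). Stochastic monotonicity and realizable monotonicity. \emph{Ann. Probab.} 29.
\item F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69, Springer.
\item Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12.
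\item Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.
\item Kahn, J. (2022). A note on positive association. arXiv:2210.08653.
\item Leadbetter, M.~R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Liggett, T.~M. and Steif, J.~E. (2006). Stochastic domination: the contact process, Ising models and FKG measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\item Moran, P.~A.~P. (1967). A non-Markovian quasi-Poisson process. \emph{Studia Sci. Math. Hungar.} 2.
\item Newman, C.~M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74.
\item O'Brien, G.~L., Torfs, P.~J.~J.~F. and Vervaat, W. (1990). Stationary self-similar extremal processes. \emph{Probab. Theory Related Fields} 87.
\item Stoev, S.~A. and Michailidis, G. (2010). On the estimation of the heavy--tail exponent in time series using the max--spectrum. arXiv:1005.4329.
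\item Stoev, S.~A., Michailidis, G. and Taqqu, M.~S. (2006). Estimating heavy--tail exponents through max self--similarity. arXiv:math/0609163.
\item Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16.
\end{list}

\end{document}
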